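# Age of Information versus Delay and Battery Size in a Multiple Access Channel with Strong Multipacket Reception and No Update Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—** An energy harvesting (EH) sensor shares a slotted multiple access channel (MAC) with $m\ge1$ grid-connected nodes that carry Bernoulli traffic. A scheduler sees the queues and the battery, but never learns which status updates were decoded. We determine how large the backlogs and the battery must be for the average Age of Information (AoI) to come within $\varepsilon$ of its minimum.

We assume that updates are rarely erased and are decoded independently of the data, that the interferers are well separated in strength, and that the data links are sufficiently insensitive to interference. The results hold for almost every rate vector in an open region where all resources are scarce.

Let $\ell=\ln(1/\varepsilon)$. With one data node, battery size $\ell^{b_0+o(1)}$ and mean delay $\ell^{b_1+o(1)}$ are achievable if and only if $\min(b_0,b_1)\ge2$ and $\max(b_0,b_1)\ge3$. For every $m$, with backlogs measured by their $(1-\varepsilon)$-quantiles, we find the whole region of exponents. Its corners are the permutations of the numbers $2-\nu_i$, where the $\nu_i$ are Kontsevich–Zorich Lyapunov exponents. Two data nodes give $(5/3,7/3,3)$, and three give $(3/2,2,5/2,3)$.

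***Index Terms*—** Age of Information, Energy Harvesting, Multipacket Reception, Queueing, Interval Exchanges.

## I. Introduction

The AoI is the time since the newest update held by a destination was generated. A sensor keeps it small by transmitting regularly and with little interference. Random energy arrivals disturb the regularity, and bursty data traffic on the same channel causes the interference.

Buffers can absorb both kinds of randomness. A battery lets the sensor keep its rhythm, and a queue lets a data node yield the slots in which an update matters most. The design question is how much storage and delay a given level of freshness requires.

### A. Related Works

Chen, Pappas, Björnson and Larsson [1] introduced the MAC with one grid-connected data node, one EH sensor and multipacket reception (MPR). They evaluated delay and AoI under random access. In [2], they optimized the access probabilities and proposed a drift-plus-penalty scheduler that observes the age. Switching-curve policies for a related model with observed age appear in [3]. The age–delay tradeoff in [4] concerns the delay of the updates themselves.

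For a single link without feedback, optimal EH policies are known for infinite [5] and unit [6] batteries. The work in [7] studies open-loop blocklength schedules with the expected age as the state, a device that we also use.

For costs such as transmit power, the delay needed to come within $\varepsilon$ of the optimum is well studied. The familiar orders are $\varepsilon^{-1/2}$, $\ln(1/\varepsilon)$ and $1/\varepsilon$ [8]–[10]. Steering a buffer toward its middle with a small drift is an idea from [8], [9].

With two actions, optimal open-loop schedules are often codings of a circle rotation [11], [12]. Their generalizations, the codings of symmetric interval exchanges, arise in an extremal problem for continuants [13]. We rely on the ergodic theory of these maps [14]–[20], and especially on Zorich's discovery that Lyapunov exponents govern their ergodic sums.

### B. Contribution

We consider the model of [1] with any number of data nodes, and optimize over all schedulers that receive no feedback on updates. Under the assumptions of Section II, and for almost all rates in the region defined there, we find the minimum AoI and the exact scaling region of the backlogs and the battery. To our knowledge, no matching bounds of this kind were known for this MAC.

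The proof shows that a nearly optimal schedule must locally copy an interval exchange. Such a schedule can push the buffers only weakly, and the available drift has a different order in each direction.

## II. System Model

Time is slotted. Node $S_j$, $1\le j\le m$, has an unbounded queue $Q_j(t)$ with Bernoulli($\lambda_j$) arrivals. The sensor $S_0$, called $S_2$ in [1], has a battery $B(t)$ of capacity $K\le\infty$ with Bernoulli($\delta$) arrivals. Arrivals occur at the end of a slot and are independent of each other and of the channel. All buffers start empty.

In slot $t$ the scheduler selects the *mode* $A(t)\subseteq\{0,\dots,m\}$, which is the set of transmitting nodes. A data packet leaves its queue when it is decoded. A node scheduled with an empty queue sends a dummy packet. The sensor needs one energy unit to transmit, and it always sends a fresh update. The age starts at $\Delta(0)=1$, returns to 1 after a decoded update, and otherwise grows by 1.

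A *policy* may be randomized and may use all past arrivals, modes and data acknowledgments. It does not observe the outcomes of the updates.

### A. Physical Layer Model

The channel is memoryless. In mode $A$, node $i$ is decoded with probability $p_{i/A}$, which is zero if $i\notin A$. We write $p_{i/i}$ when $A=\{i\}$, and $r(A)=1-p_{0/A}$. We make three assumptions.

- **(A1)** Given the mode, the outcome of the update is independent of the data outcomes. For $0\in A$, we have $p_{0/A}=p_{0/0}\prod_{j\in A\setminus\{0\}}(1-\gamma_j)$, with $p_{0/0},\gamma_j\in(0,1)$.
- **(A2)** For $1\le j\le m$, we have $r(\{0,j\})\ge3\,r(\{0,j+1,\dots,m\})$.
- **(A3)** For each data node $j\in A$, we have $0<(1-\eta)p_{j/j}\le p_{j/A}\le p_{j/j}$.

The product in (A1) is the Rayleigh fading formula of [1]. The independence is an additional assumption. It holds, for example, if updates are decoded from an antenna with independent fading. Assumption (A2) separates the interferers by strength, and (A3) holds with small $\eta$ when the data nodes have low decoding thresholds.

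Put $d=m+1$. We single out $d+1$ modes and call their indices *letters*:
$$A_0=\{1,\dots,m\},\qquad A_a=\{0\}\cup\{a,\dots,m\}\quad(1\le a\le d).$$
Let $r_a=r(A_a)$. Then $r_0=1$ and $r_a\ge3r_{a+1}>0$ for $1\le a<d$.

Let $\mathcal R$ be the set of rates of the form
$$\delta=1-f_0>5r_1,\qquad \lambda_j=\sum_a f_a\,p_{j/A_a},$$
where $f=(f_0,\dots,f_d)$ is a positive probability vector. When $\eta=0$, this means $5r_1<\delta<1$ and $1-\delta<\lambda_1/p_{1/1}<\dots<\lambda_m/p_{m/m}<1$.

### B. Performance Metrics and Main Results

The long-run average of $Y$ is $\limsup_t t^{-1}\sum_{s<t}\mathbb EY(s)$. We consider only *stable* policies, for which every average backlog is finite. The mean delay of $S_j$ is its average backlog divided by $\lambda_j$. Let $\Delta^*$ be the infimum of the average age over all such policies and all $K$.

An *$(\varepsilon,L)$-policy*, where $L=(L_0,\dots,L_m)$, has average age at most $\Delta^*+\varepsilon$ and capacity $K\le L_0$. In addition, for each $j\ge1$, the long-run fraction of slots with $Q_j>L_j$ is at most $\varepsilon$.

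Write $\ell=\ln(1/\varepsilon)$. A vector $b\in[0,\infty]^d$ is *achievable* if, as $\varepsilon\to0$, there are $(\varepsilon,L)$-policies with $L_j\le\ell^{b_j+o(1)}$ for all $j$. An infinite entry imposes no constraint.

Let
$$1=\nu_0>\nu_1>\dots>\nu_d=-1,\qquad \nu_i=-\nu_{d-i},$$
be the normalized Lyapunov exponents of the Zorich cocycle for the order-reversing permutation of $d+1$ letters [16], [18]. They depend only on $m$. Section IV-B states the properties that we use.

**Theorem 1.** *Assume (A1) and (A2). There is $\eta_0>0$, depending only on $m$ and $r(\cdot)$, such that the following holds under (A3) with $\eta\le\eta_0$. For almost every rate vector in $\mathcal R$, a vector $b$ is achievable if and only if its increasing rearrangement satisfies*
$$b_{(i)}\ge2-\nu_i,\qquad i=1,\dots,d.$$
*For $m=1$, one can take $\eta_0=1/3$.*

For the two-node network, the same law governs the mean delay.

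**Theorem 2.** *Let $m=1$. Assume independent decoding outcomes,*
$$1-p_{0/0,1}\ge3(1-p_{0/0})>0,\qquad 0<\tfrac23p_{1/1}\le p_{1/0,1}\le p_{1/1}.$$
*The following holds for almost every $(\delta,\lambda_1)$ with $5(1-p_{0/0,1})<\delta<1$ and*
$$(1-\delta)p_{1/1}<\lambda_1<(1-\delta)p_{1/1}+\delta p_{1/0,1}.$$
*Average age at most $\Delta^*+\varepsilon$ is attainable with $K\le\ell^{b_0+o(1)}$ and mean delay at most $\ell^{b_1+o(1)}$ if and only if*
$$\min(b_0,b_1)\ge2\quad\text{and}\quad\max(b_0,b_1)\ge3.$$
*In particular, the least mean delay with an infinite battery is $\ell^{2+o(1)}$.*

The upper limit on $\lambda_1$ is the stability limit in [1]. The lower limit says that the sensor cannot spend all its energy without sharing slots with the data.

### C. Conventions

Positive constants $c,C$ and the $o(1)$ terms depend on the system but not on the policy. We write $\langle Y\rangle$ for the limit of $t^{-1}\sum_{s<t}\mathbb EY(s)$ along a fixed free ultrafilter. The *frequency* of an event is this average of its indicator. Our bounds hold for every ultrafilter, so they transfer to limits superior.

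When $K<\infty$, put $Q_0=K-B$. Define
$$\psi_0(A)=\mathbf 1\{0\in A\}-\delta,\qquad \psi_j(A)=\lambda_j-p_{j/A}\quad(j\ge1).$$
Call a decoded dummy packet, or an overflowing energy unit, *waste*. Then
$$Q_j(t+1)-Q_j(t)=\psi_j(A(t))+\text{waste}_j(t)+\text{noise}_j(t),\tag{1}$$
where the noise is a bounded martingale difference.

Stability and bounded increments give $\mathbb EQ_j(t)=o(t)$. Hence $\omega_j:=-\langle\psi_j\rangle\ge0$ is the frequency of waste in buffer $j$. If $K=\infty$, energy causality still gives $\omega_0\ge0$.

By (A1), the conditional mean $x(t)$ of $\Delta(t)$, given the scheduler's history, satisfies
$$x(t+1)=1+r(A(t))\,x(t).\tag{2}$$

## III. Minimum Average AoI of Node $S_0$

### A. The Ideal Schedule

Cut $[0,1)$ into consecutive intervals $I_a=[z_a,z_{a+1})$ of lengths $f_a$. Let $T$ translate these intervals so that they appear in reverse order. This map is the *symmetric interval exchange*, and it preserves Lebesgue measure. Write $a(z)=a$ for $z\in I_a$.

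The ideal schedule uses the letter $a(T^tz)$ in slot $t$. Its expected age is
$$X(z)=\sum_{n\ge0}\prod_{i=1}^n r_{a(T^{-i}z)},\qquad X(Tz)=1+r_{a(z)}X(z).$$

Put $q=\lfloor1/\delta\rfloor\ge1$. Since $r_1<\delta/5$,
$$\frac{r_1(q+1)}{1-r_1}<\frac12,\qquad r_1(q+4)<1.\tag{3}$$
The map $T$ sends $I_0$ onto $[\delta,1)$ by adding $\delta$. Thus $z$ is immediately preceded by exactly $\lfloor z/\delta\rfloor\le q$ zeros. It follows that $X\le(q+1)/(1-r_1)$ and
$$0<X(z)-\lfloor z/\delta\rfloor-1<\tfrac12.$$
In particular, $X<q+\frac32$ everywhere, $X>q$ outside $I_0$, and $X(z_1)<q+\frac12$.

Call a state–letter pair $(x,a)$ *admissible* if $1\le x\le q+1.6$ and either $a=0$ or $x\ge q-0.1$. All pairs $(X(z),a(z))$ are admissible. For admissible pairs $(x,a)$ and $(x',b)$ with $a<b$, we have
$$r_ax-r_bx'\ge\kappa:=r_d/10.$$
For $a=0$ this follows from $r_1(q+1.6)<0.6$, and for $a\ge1$ from $r_a\ge3r_b$. We obtain a comparison rule.

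> **(C)** Suppose two trajectories of (2) agree in their last $j$ letters, and the preceding pairs are admissible with letters $a<b$. Then the trajectory that used $a$ ends at least $\kappa r_d^{\,j}$ higher.

If $z<z'$, their backward orbits stay ordered while their letters agree. At the first disagreement, the orbit of $z$ has the larger letter, because $T$ reverses the intervals. By (C), $X$ is nondecreasing.

Put $\xi_a=X(z_a)$ for $1\le a\le d$, and set $\xi_0=1$, $\xi_{d+1}=q+4$ and $J_a=[\xi_a,\xi_{a+1}]$. Then
$$X(z)\in J_{a(z)}.\tag{4}$$

### B. The Cost of Deviating from the Ideal Schedule

We identify $\psi_j$ with the vector $(\psi_j(A_a))_a\in\mathbb R^{d+1}$.

**Lemma 1.** *For a suitable $\eta_0$ as in Theorem 1 and all rates in $\mathcal R$, the vectors $\mathbf 1,\psi_0,\dots,\psi_m$ form a basis. Moreover, with $\Delta^\circ=\int_0^1X(z)\,dz$, there are a bounded function $V$ and prices $\pi_0,\dots,\pi_m>0$ such that*
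$$G_A(x):=x+V(1+r(A)x)-V(x)-\Delta^\circ+\sum_j\pi_j\psi_j(A)$$
*satisfies, for all $x\ge1$,*
$$c\operatorname{dist}(x,J_a)\le G_{A_a}(x)\le C\operatorname{dist}(x,J_a).\tag{5}$$
*For every other mode, $G_A(x)\ge c$.*

*Proof.* **The function $V$.** Consider the threshold rule whose letter in state $x$ is the number of indices $1\le a\le d$ with $\xi_a\le x$. If it produces the letters $a_0,a_1,\dots$ from $x$, put $Y(x)=\sum_{n\ge0}\prod_{i<n}r_{a_i}$. Then
$$Y(x)=1+r_{a_0}Y(1+r_{a_0}x).$$

The rule begins with $\lceil\xi_1-x\rceil^+\le q$ zeros. By (3), $r_1Y<\frac12$ and
$$0<Y(x)-\lceil\xi_1-x\rceil^+-1<\tfrac12.$$
In particular, $q<Y<q+\frac32$ on $[1,2)$. Hence, for $x,x'\in[1,q+4]$,
$$\rho Y(1+\rho x)-\rho'Y(1+\rho'x')\ge\rho'/2\tag{6}$$
whenever $0<3\rho'\le\rho\le r_1$, and also when $\rho=1$ and $0<\rho'\le r_1$.

Two trajectories of the rule stay ordered until their letters first differ. Applying (6) at that step shows that $Y$ is nonincreasing on $[1,2]$. Define
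$$V(x)=\int_1^{\min(x,q+4)}Y(y)\,dy.$$

**The letters.** Let $G_a(x)=x+V(1+r_ax)-V(x)+\alpha_a$. For almost every $x\in J_b$ with $1+r_ax<q+4$,
$$G_a'(x)=r_aY(1+r_ax)-r_bY(1+r_bx).\tag{7}$$
This vanishes on $J_a$, so we can choose the constant $\alpha_a$ to make $G_a=0$ there. By (6), the derivative is at most $-r_d/2$ to the left of $J_a$ and at least $r_d/2$ to its right.

Two ranges remain. If $a\ge1$ and $x>q+4$, then $G_a'\ge1$. If $a=0$ and $x\ge q+3$, then $G_0(x)\ge x+\alpha_0\ge x-q-2$, because $\alpha_0=-\xi_1-\int_{\xi_1}^{\xi_1+1}Y$. Each $G_a$ is also Lipschitz, so it satisfies the bounds in (5).

**The prices.** We solve $\alpha_a=-\Delta^\circ+\sum_j\pi_j\psi_j(A_a)$ for the $\pi_j$ and for $\Delta^\circ$, which we treat for now as an unknown. Since $G_a$ and $G_{a+1}$ both vanish at $\xi_{a+1}$,
$$P_a:=\alpha_{a+1}-\alpha_a=\int_{1+r_{a+1}\xi_{a+1}}^{1+r_a\xi_{a+1}}Y(y)\,dy.$$
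As $q\le1/(5r_1)$, these numbers lie between positive constants that depend only on $r(\cdot)$.

Taking consecutive differences gives a linear system for $(\pi_0,\pi_1p_{1/1},\dots,\pi_mp_{m/m})$ with matrix $I+O(\eta)$ and right side $(P_0,\dots,P_m)$. For small $\eta$ the matrix is invertible, which proves the claim about the basis. The solution is $P+O(\eta)$, which is positive.

By (4), $G_{a(z)}(X(z))=0$. Integrate this over $z$. The terms in $V$ cancel and $\sum_af_a\psi_j(A_a)=0$, so $\Delta^\circ=\int X$.

**The other modes.** If $0\notin A$ and $A\ne A_0$, then $G_A=G_0+\sum_{j\in A_0\setminus A}P_j+O(\eta)\ge c$.

Otherwise $0\in A\subsetneq A_a$, where $a=\min(A\setminus\{0\})$. By (A2), $3r_{a+1}\le r(A)\le r_a$. Formula (7) with $r(A)$ in place of $r_a$, together with (6), shows that $G_A$ attains its minimum on $J_a$.

Take $x\in J_a$ and put $y=Y(1+r(A)x)$. For $j>a$ we have $\xi_{j+1}\ge x$ and $r_j\xi_{j+1}\le r(A)x$. Monotonicity of $Y$ gives $P_j\ge(r_j-r_{j+1})xy$, and therefore
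$$
\begin{aligned}
G_A(x)&=\sum_{j\in A_a\setminus A}P_j-\int_{1+r(A)x}^{1+r_ax}Y+O(\eta)\\
&\ge xy\Big[\sum_{j\in A_a\setminus A}(r_j-r_{j+1})-\big(r_a-r(A)\big)\Big]-O(\eta).
\end{aligned}
$$
Remove the nodes of $A_a\setminus A$ from $A_a$ in increasing order. By (A1), removing $j$ lowers the erasure probability by at most $(1-\gamma_a)(r_j-r_{j+1})$. The bracket is thus a positive number depending only on $r(\cdot)$. Since $xy\ge1$, we get $G_A\ge c$ for small $\eta$.

**The case $m=1$.** Here $P_1<Y(1)/2$. Since $Y(2)=Y(1)-1\ge Y(1)/2$, we also have $P_0\ge\int_{3/2}^2Y\ge Y(1)/4$. The prices are
$$\pi_1=\frac{P_1}{p_{1/0,1}},\qquad \pi_0=P_0-P_1\frac{p_{1/1}-p_{1/0,1}}{p_{1/0,1}}.$$
Both are positive when $\eta\le1/3$. The only other mode is $\emptyset$, and $G_\emptyset=G_0+\pi_1p_{1/1}$. ∎

Averaging $G_{A(t)}(x(t))$ along (2) gives, for every stable policy,
$$\langle\Delta\rangle-\Delta^\circ=\langle G\rangle+\sum_j\pi_j\omega_j.\tag{8}$$
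Hence $\Delta^*\ge\Delta^\circ$. Section V-B will show that, for almost all rates in $\mathcal R$,
$$\Delta^*=\int_0^1X(z)\,dz.\tag{9}$$

## IV. Structure of Nearly Optimal Schedules

By Lemma 1, the map from $f$ to the rates is an affine bijection onto its image. It therefore suffices to treat almost every $f$. We may assume Keane's condition [14], namely $T^iz_a\ne z_b$ for all $i\ge1$ and $1\le a,b\le d$.

Let $\mathcal L$ be the set of finite words read along orbits of $T$. A word is *$N$-legal* if each of its blocks of at most $N$ consecutive letters belongs to $\mathcal L$.

For $w\in\mathcal L$, let $Z(w)$ be the set of points immediately preceded by $w$. Since $Z(wa)=T(Z(w)\cap I_a)$, this set is a half-open interval. Since $0=Tz_d$, its left endpoint is $T^iz_b$ for some $i\ge1$ and $1\le b\le d$.

### A. Local Rigidity

Call slot $t$ *$N$-good* if it has no waste and its mode is a letter $a(t)$ with $\operatorname{dist}(x(t),J_{a(t)})<\kappa r_d^N$.

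**Lemma 2.** *The letters of a run of $N$-good slots, with the first one removed, form an $N$-legal word.*

*Proof.* After a good slot with letter 0, the state is at most $\xi_1+1.1<q+1.6$. After any other good slot, it is below $2.1$ by (3). A good slot with a nonzero letter has state at least $q-0.1$. Thus all pairs in the run after the first are admissible.

We use induction on the length of a block. Let $w\in\mathcal L$, with $|w|<N$, be followed in slot $t$ by the letter $a$. Suppose that $wa\notin\mathcal L$, that is, $Z(w)\cap I_a=\emptyset$.

Let $z_b$ be the endpoint of $I_a$ that faces $Z(w)$. It could lie in $Z(w)$ only as the left endpoint, which Keane's condition excludes. So the last $|w|$ letters before $z_b$ do not spell $w$. Comparing with the backward orbit of any point of $Z(w)$ determines the order of the letters at the most recent disagreement.

By (C), $x(t)\le X(z_b)-\kappa r_d^N$ if $Z(w)$ lies to the left of $I_a$, and $x(t)\ge X(z_b)+\kappa r_d^N$ if it lies to the right. But $X(z_b)$ is the corresponding endpoint of $J_a$. So slot $t$ is not good, a contradiction. ∎

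### B. Return Words

For $\varphi\in\mathbb R^{d+1}$ and a word $w$, let $\varphi(w)$ be the sum of $\varphi$ over the letters of $w$.

We use the following known facts [15]–[18]. For almost every $f$, there are subspaces
$$\mathbb R^{d+1}=F_0\supset F_1=f^\perp\supset\dots\supset F_d,\qquad \dim F_i=d+1-i,$$
and decreasing intervals $Z_k=[0,1/h_k)$, where $(\ln h_k)/k$ has a finite positive limit, with these properties.

- **(R1)** The first-return map of $T$ to $Z_k$ is a symmetric exchange of $d+1$ intervals $Z_{k,b}$, each of length $\Theta(1/h_k)$. The word $R_{k,b}$ read from $Z_{k,b}$ until the return has length $\Theta(h_k)$. The matrix $M_k$ whose rows are the letter counts of these *level-$k$ words* has determinant $\pm1$.
- **(R2)** A vector $\varphi$ lies in $F_i$ if and only if $\max_b|\varphi(R_{k,b})|\le h_k^{\nu_i+o(1)}$.

These statements are Oseledets' theorem for Zorich's cocycle [16], whose spectrum is simple [18]. We retain only the steps at which Rauzy induction has just completed, and is about to repeat, a fixed loop with a positive matrix. Such steps have positive frequency by ergodicity, and they give the $\Theta$ bounds.

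As in [17], a word of $\mathcal L$ of length at most $N$ splits into $O(1)$ letters and $O(h_{k+1}/h_k)=h_k^{o(1)}$ words of each level $k$ with $h_k=O(N)$. Therefore
$$|\varphi(w)|\le N^{\max(\nu_i,0)+o(1)}\qquad(\varphi\in F_i,\ w\in\mathcal L,\ |w|\le N).\tag{10}$$

A schedule need only be locally legal, so we require the following extension.

**Lemma 3.**

*(a) For each large $n$ there is a level $k$, with $h_k=n^{1+o(1)}$, such that every concatenation of level-$k$ words is $(n+1)$-legal.*

*(b) Fix $\varphi\in F_i$. Every $N$-legal word $w$ satisfies*
$$|\varphi(w)|\le N^{\max(\nu_i,0)+o(1)}+|w|\,N^{\nu_i-1+o(1)}.$$

*Proof.* Let $u_n$ be the word of length $n$ that precedes the point 0. Then $Z(u_n)$ is an interval starting at 0.

If $n\le\min_b|R_{k,b}|$, this interval contains the leftmost image interval of the level-$k$ map, which has length $\Theta(1/h_k)$.

If $n>2\max_b|R_{k,b}|$, the distinct points $Tz_1,\dots,T^nz_1$ visit $Z_k$ twice, and hence at a nonzero point. That point is not interior to $Z(u_n)$, because each $T^{-j}Z(u_n)$, $1\le j\le n$, is a translate lying in a single $I_a$. So $Z(u_n)\subseteq Z_k$.

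Consequently there are levels $k^\pm$ with
$$Z_{k^+}\subseteq Z(u_n)\subseteq Z_{k^-},\qquad h_{k^\pm}=n^{1+o(1)}.$$

(a) For each level-$k^+$ word $R$, the word $u_nR$ lies in $\mathcal L$ and ends in $u_n$. Every block of at most $n+1$ letters in a concatenation therefore lies within one such word $u_nR$.

(b) Let $s=\max_b|R_{k^+,b}|$, and choose $n=N^{1-o(1)}$ so that $n+s\le N$. Every orbit enters $Z_{k^+}$ within its next $s$ steps. Thus every word of $\mathcal L$ of length $n+s$ contains an occurrence of $u_n$ that is not a prefix.

Cut $w$ at the end of each occurrence of $u_n$. The first and last pieces have length at most $N$, so (10) applies to them. Each other piece $R$ has length at most $s$. Hence $u_nR\in\mathcal L$, and this word ends in $u_n$. So $R$ is read along an orbit from $Z_{k^-}$ to $Z_{k^-}$, and it is a concatenation of level-$k^-$ words. There are $O(|w|/h_{k^-})$ such words in total, and (R2) finishes the proof. ∎

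### C. General Position

The next lemma will let us assign the exponents to the buffers in any order.

We recall some facts about Rauzy induction [15]. Each loop at the symmetric permutation has a unimodular matrix $M$. The vectors that follow this loop are $f\propto M^{\mathsf T}f'$, where $f'$ ranges over the simplex, and $F_i(f')=MF_i(f)$. The $M_k$ are such matrices.

Let $\Omega_{ab}=\operatorname{sgn}(b-a)$. The image $H$ of $\Omega$ is a symplectic space of dimension $2g$, where $g=\lfloor(d+1)/2\rfloor$. By [20], the loop matrices generate a finite-index subgroup of the integer points of
$$\mathcal G=\{M\in SL_{d+1}(\mathbb R):M\Omega M^{\mathsf T}=\Omega\}.$$
This subgroup is Zariski dense in $\mathcal G$.

If $d+1$ is even, then $H=\mathbb R^{d+1}$ and $\mathcal G=Sp(H)$. If $d+1$ is odd, then $H=\{\varphi:\sum_a(-1)^a\varphi_a=0\}$ and $\mathcal G\cong Sp(H)\ltimes H$. In that case $\mathbf 1\notin H$, and $H$ carries exactly the nonzero exponents, so $F_i\subseteq H$ precisely when $i>g$.

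**Lemma 4.** *Let $W\ni\mathbf 1$ be a fixed subspace of dimension $i\le d$. Then $W\cap F_i(f)=\{0\}$ for almost every $f$.*

*Proof.* We first show that if $W',F'\subseteq H$ have complementary dimensions, some element of $Sp(H)$ makes them transverse. Identify $H$ with the polynomials in $y$ of degree less than $2g$, on which $SL_2$ acts symplectically. Let $s=\dim W'$. The Wronskian of $W'$ is nonzero, so after a translation no nonzero element of $W'$ vanishes to order $s$ at 0. Rescaling $y$ then moves $W'$ arbitrarily close to $\operatorname{span}(1,\dots,y^{s-1})$. The same argument followed by inversion moves $F'$ close to $\operatorname{span}(y^s,\dots,y^{2g-1})$. This proves the claim.

Let $E=H$ if $F_i\subseteq H$, and let $E=\mathbb R^{d+1}$ otherwise. Replace $W$ by $W\cap E$. Its dimension is then complementary to that of $F_i$ in $E$.

Suppose that $W$ meets $F_i(f)$ nontrivially on a set of positive measure. The cylinders of Rauzy induction shrink to points almost everywhere. By martingale convergence, this set has density tending to 1 in the cylinders of some typical $f$. The map $f'\mapsto M_k^{\mathsf T}f'/\|M_k^{\mathsf T}f'\|_1$ has Jacobian proportional to $(\sum_bf'_b|R_{k,b}|)^{-d-1}$, so its distortion is bounded by (R1). Hence $M_kW$ meets $F_i(f')$ nontrivially with probability tending to 1. Any limit point $W_\infty$ of $M_kW$ does so almost surely.

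Let $\mathcal B$ be the set of subspaces of $E$ of this dimension that almost surely meet $F_i$ nontrivially. It is nonempty, and it is defined by linear equations in the Plücker coordinates. Finitely many equations suffice, so for a typical $f'$ the single space $F_i(f')$ meets every member of $\mathcal B$. Also, $\mathcal B$ is invariant under the loop matrices, and hence under $\mathcal G$.

The set $\mathcal B$ has a member inside $H$. Indeed, suppose that $W_\infty=W''\oplus\mathbb Rv$ with $W''\subset H$ and $v\notin H$. Choose $v'\in H\setminus W''$, and apply the elements of $\mathcal G$ that fix $H$ pointwise and send $v$ to $v+tv'$. As $t\to\infty$ we obtain $W''\oplus\mathbb Rv'\in\mathcal B$.

The first paragraph moves this member of $\mathcal B$ to a complement of $F_i(f')\cap H$ in $H$. This is a contradiction. ∎

## V. Performance Analysis of the Queues and the Battery

The vectors $\psi_0,\dots,\psi_m$ form a basis of $F_1=f^\perp$.

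### A. Lower Bounds

Consider a stable policy with average age at most $\Delta^\circ+\varepsilon$. Fix a nonzero vector $\varphi=\sum_j\beta_j\psi_j\in F_i$, where $i\ge1$ and where $\beta_0=0$ if $K=\infty$. Put $U(t)=\sum_j\beta_jQ_j(t)$.

**Lemma 5.** *There is $\Lambda=\ell^{2-\nu_i-o(1)}$ with the following property. If $\{U\le-D\}$ has frequency at most $d\varepsilon$ for some number $D$, then $\{U\le\Lambda-D\}$ has frequency $o(1)$.*

*Proof.* Let $N=\lfloor\ell/(2\ln(1/r_d))\rfloor$, so that $r_d^N\ge\sqrt\varepsilon$. By (8), Lemma 1 and Markov's inequality, the slots that are not $N$-good have frequency at most $C\sqrt\varepsilon$.

Put $\tau=\lceil N^{1+\max(-\nu_i,0)}\rceil$. By Lemmas 2 and 3(b), if slots $t-1,\dots,t+\tau-1$ are good, the sum of $\varphi$ over the last $\tau$ of them is at most some $\Gamma=N^{\max(\nu_i,0)+o(1)}$. We take $\Gamma\ge1$. Since $\nu_i<1$, we have $\Gamma=o(\ell)$.

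Let $\Sigma(t)$ be $\Gamma$ plus the noise of $U$ accumulated over these $\tau$ slots. By (1),
$$U(t+\tau)\le U(t)+\Sigma(t)\tag{11}$$
outside an event of frequency at most $C\tau\sqrt\varepsilon$. Also, $|\Sigma(t)|\le C_1\tau$ for a constant $C_1$.

Each noise term is bounded and centered. Its conditional variance is bounded below, because the arrivals are independent of everything else. Its conditional moment generating function at $-\theta$ is therefore at least $e^{c\theta^2}$ for small $\theta$. Choose
$$\theta=\frac{2\Gamma}{c\tau}=\ell^{\nu_i-1+o(1)}.$$
Given the history $\mathcal F_t$ at time $t$,
$$\mathbb E[e^{-\theta\Sigma(t)}\mid\mathcal F_t]\ge e^{c\theta^2\tau-\theta\Gamma}=e^{\theta\Gamma}\ge1+\theta.$$

Set $\Lambda=\ell/(4\theta)$. Let $\chi(u)$ be $e^{-\theta(u+D)}$ clipped to the interval $[\varepsilon^{1/4},e^{C_1\theta\tau}]$. The conditional mean of $\chi(U+\Sigma)-\chi(U)$ is

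- at least $\theta\varepsilon^{1/4}$ when $-D<U\le\Lambda-D$;
- at least $0$ when $U>\Lambda-D$;
- at least $-e^{C_1\theta\tau}$ when $U\le-D$.

The function $\chi$ is bounded, so $\langle\chi(U(t+\tau))-\chi(U(t))\rangle=0$. It is also nonincreasing, so (11) gives
$$\theta\varepsilon^{1/4}\,\big\langle\mathbf 1\{-D<U\le\Lambda-D\}\big\rangle\le e^{C_1\theta\tau}\big(d\varepsilon+C\tau\sqrt\varepsilon\big).$$
As $\theta\tau=O(\Gamma)=o(\ell)$, the frequency on the left is at most $\varepsilon^{1/4-o(1)}$. ∎

### B. A Policy that Attains the Bounds

Fix any ordering $\sigma(1),\dots,\sigma(d)$ of the buffers and any $\zeta>0$. We construct a policy with average age at most $\Delta^\circ+\varepsilon$ in which buffer $\sigma(i)$ has size $\ell^{2-\nu_i+\zeta+o(1)}$.

**Coordinates.** By dimension, $F_i$ contains a nonzero combination of $\psi_{\sigma(1)},\dots,\psi_{\sigma(i)}$. The span of $\mathbf 1,\psi_{\sigma(1)},\dots,\psi_{\sigma(i-1)}$ does not depend on $f$. By Lemma 4, it meets $F_i$ trivially for almost every $f$. We can therefore choose
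$$\varphi_i=\sum_{j\le i}\beta_{ij}\psi_{\sigma(j)}\in F_i,\qquad\beta_{ii}=1.$$

Let $n=\lceil C_0\ell\rceil$, with $C_0$ chosen below. Take the level given by Lemma 3(a), and write $h=h_k$ and $R_b=R_{k,b}$. Define radii, targets and coordinates by
$$\rho_i=h^{2-\nu_i+\zeta},\qquad Q^\circ_{\sigma(i)}=\lceil C_2\rho_i\rceil,\qquad U_i=\sum_{j\le i}\beta_{ij}\big(Q_{\sigma(j)}-Q^\circ_{\sigma(j)}\big).$$
Set $L_j=2Q_j^\circ$ and $K=L_0$. The coordinates are triangular and the radii increase with $i$. Thus, for a large constant $C_2$,
$$|U_i|\le2\rho_i\ \text{ for all } i\quad\Longrightarrow\quad0<Q_j<L_j\ \text{ for all } j.\tag{12}$$

**Available drifts.** For each $s\in\{\pm1\}^d$, we claim that there is a probability vector $v^s$ with
$$\sum_bv^s_b\,\varphi_i(R_b)=-s_ig_i^s,\qquad h^{\nu_i-o(1)}\le g_i^s\le2h^{\nu_i}.\tag{13}$$

Start from $v_b=h|Z_{k,b}|\ge c$. The orbits of the intervals $Z_{k,b}$ up to their return partition $[0,1)$. Hence $\sum_bv_b\varphi_i(R_b)=h\,\varphi_i\cdot f=0$.

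Consider the square matrix with rows
$$\big(|R_b|/h,\ h^{-\nu_1}\varphi_1(R_b),\ \dots,\ h^{-\nu_d}\varphi_d(R_b)\big).$$
Its entries have modulus at most $h^{o(1)}$. Its determinant has constant nonzero modulus, because $|\det M_k|=1$ and $\sum_{i=0}^d\nu_i=0$. So the entries of its inverse also have modulus at most $h^{o(1)}$.

We can therefore change each $v_b$ by at most $v_b/2$ so that the last $d$ weighted column sums equal $-s_it$, where $h^{-o(1)}\le t\le1$. Normalizing gives (13).

**Normal phase.** The policy plays *frames*, each of which is one word $R_b$. It keeps credits $y_b$, which are zero at the start of the phase, and uses the corrected coordinates
$$\tilde U_i=U_i+\sum_by_b\varphi_i(R_b).$$
Before each frame it does the following.

1. If $|\tilde U_i|\ge\rho_i$ for some $i$, it starts a recovery phase.
2. Otherwise it sets $s_i=1$ if $\tilde U_i\ge0$ and $s_i=-1$ if not, and adds $v^s$ to the credits.
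3. It plays a word with the largest credit and subtracts 1 from that credit.

Between frames the credits sum to zero and exceed $-1$, so they are bounded. During a frame, $|U_i|\le\rho_i+O(h)\le2\rho_i$. By (12), every frame is feasible and has no waste.

Over a frame, $\tilde U_i$ changes by $-s_ig_i^s$ plus a sum of $O(h)$ independent, bounded, centered variables. Put $\theta_i=h^{\nu_i-1-\zeta/2}$. By Hoeffding's lemma, the moment generating function of this sum at $\pm\theta_i$ is at most $e^{C\theta_i^2h}$. For large $h$,
$$C\theta_i^2h\le\theta_ig_i^s\le h.$$
Thus $e^{s_i\theta_i\tilde U_i}$ does not increase in conditional mean, while $e^{-s_i\theta_i\tilde U_i}$ has conditional mean at most $e^{2h}$ after the frame. It follows that
$$\Phi=\sum_i\big(e^{\theta_i\tilde U_i}+e^{-\theta_i\tilde U_i}\big)$$
increases in conditional mean by at most $de^{2h}$ per frame. When a recovery starts, $\Phi\ge\exp(h^{1+\zeta/2})$.

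**Recovery phase.** The system also begins in this phase. If the battery is empty, the policy plays letter 0. Otherwise it draws a letter from a distribution close to $f$ under which each $\psi_j$ has mean $-c\operatorname{sgn}(Q_j-Q_j^\circ)$. Such a distribution exists for small $c$, by Lemma 1, and we may assume that the sensor transmits with probability at least $\delta/2$.

The phase ends when $|Q_j-Q_j^\circ|\le C_3^2$ for all $j$, where $C_3$ is a large constant. With $\phi(y)=\sqrt{y^2+C_3^4}$, consider
$$C_3\,\phi(Q_0-Q_0^\circ)+\sum_{j\ge1}\phi(Q_j-Q_j^\circ).$$
This function has bounded increments, and the second-order terms in its drift are $O(1/C_3)$. Waste only moves a buffer toward its target.

If the battery is nonempty, all first-order terms are nonpositive and one is at most $-c/\sqrt2$. If it is empty, they sum to at most $m-C_3\delta/\sqrt2$. So the drift is bounded above by a negative constant throughout the phase. The initial value is polynomial in $n$. By Azuma's inequality, the conditional first and second moments of the duration are also polynomial in $n$.

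**Backlogs.** After a recovery, $\Phi\le C$. Summing the changes of $\Phi$ shows that the expected number of recoveries caused by the first $t$ frames is at most
$$\frac{C+t\,d\,e^{2h}}{\exp(h^{1+\zeta/2})-C}\le(1+t)e^{-n}.$$
Recovery slots therefore have frequency at most $n^Ce^{-n}$.

Waste and the events $Q_j>L_j$ occur only during recovery. There, $Q_j$ exceeds $L_j$ by at most the time since the recovery began. The second-moment bound then gives $\langle Q_j\rangle\le L_j+1$, so the policy is stable.

**Age.** From every state, an update is delivered within $C$ slots with probability at least $c$. Hence $\mathbb Ex(t)^2\le\mathbb E\Delta(t)^2\le C$, uniformly in $t$ and $n$.

Suppose that slots $t-n,\dots,t$ lie in one normal phase. By Lemma 3(a), their letters are those of $T^{-n}z,\dots,z$ for some $z$. Runs of zeros have length at most $q$. By (2) and (4),
$$\operatorname{dist}(x(t),J_{a(t)})\le|x(t)-X(z)|\le\big(x(t-n)+q+2\big)\,r_1^{\lfloor n/(q+1)\rfloor}.$$
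The remaining slots have frequency at most $n^Ce^{-n}$, and we bound their contribution by the Cauchy–Schwarz inequality.

The policy uses only letters, so (5) and (8) give $\langle\Delta\rangle\le\Delta^\circ+e^{-cn}$. For large $C_0$, both the excess age and the frequency of $Q_j>L_j$ are at most $\varepsilon$. This completes the construction and proves (9).

### C. Proofs of the Theorems

*Proof of Theorem 1.* For achievability, order the buffers by increasing $b_j$, apply Section V-B, and let $\zeta\to0$ slowly with $\varepsilon$.

For the converse, take an $(\varepsilon,L)$-policy and any $i$ buffers whose sizes $L_j$ are finite. The space $F_i$ has codimension $i-1$ in $F_1$. It therefore contains a nonzero vector $\sum_j\beta_j\psi_j$ supported on these buffers.

With $D=1+\sum_j|\beta_j|L_j$, summed over these buffers, the event $|U|\ge D$ has frequency at most $d\varepsilon$. By (9), Lemma 5 applies and gives $2D\ge\Lambda$. So among any $i$ buffers, one has size at least $\ell^{2-\nu_i-o(1)}$. This is the stated condition. ∎

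*Proof of Theorem 2.* The hypotheses are (A1)–(A3) with $\eta=1/3$, and the rates lie in $\mathcal R$. By symmetry of the spectrum, $(\nu_1,\nu_2)=(0,-1)$. Section V-B gives achievability, since $\langle Q_1\rangle\le L_1+1$. An infinite battery can imitate a finite one by ignoring its surplus.

For the converse, apply Lemma 5 with $i=1$ and $D=1$ to $U=Q_1$, and also to $U=Q_0$ if $K<\infty$. Both $\langle Q_1\rangle$ and $K$ are then at least $\ell^{2-o(1)}$.

If $K<\infty$, choose a nonzero $\beta_0\psi_0+\beta_1\psi_1\in F_2$ with $\beta_1\ge0$, and put $D=1+|\beta_0|K$. Then $U>-D$ always. By Lemma 5, $\beta_1Q_1>\Lambda-2D$ with frequency $1-o(1)$. Hence $\langle Q_1\rangle+K\ge\ell^{3-o(1)}$. ∎

## VI. Numerical Evaluation

The symmetric exchanges of four and five intervals correspond to the two strata of genus-two translation surfaces. Their second exponents are $1/3$ and $1/2$ [19]. Theorem 1 therefore gives the following exact values.

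| Data nodes | $\nu_1,\dots,\nu_d$ | Optimal exponents of $\ell$, in any order |
|---|---|---|
| 1 | $0,\ -1$ | $2,\ 3$ |
| 2 | $1/3,\ -1/3,\ -1$ | $5/3,\ 7/3,\ 3$ |
| 3 | $1/2,\ 0,\ -1/2,\ -1$ | $3/2,\ 2,\ 5/2,\ 3$ |

For every $m$, the largest exponent is 3 and the exponents sum to $2m+3$. An infinite battery can take the largest exponent, but it cannot reduce the others.

For one data node, Theorem 2 covers, for example, $p_{0/0}=0.98$, $p_{0/0,1}=0.9$, $p_{1/1}=0.95$ and $p_{1/0,1}=0.7$, with $\delta>0.5$. For two data nodes, the values $p_{0/0}=0.998$, $\gamma_1=0.05$ and $\gamma_2=0.01$ satisfy (A2) and allow $\delta>0.31$. The decoding thresholds of 0 dB and 5 dB used for the plots in [1] give weaker MPR and are not covered.

## VII. Conclusions

For a class of strong-MPR channels without update feedback, and for almost all rates in $\mathcal R$, we found the minimum AoI and the exact region of buffer exponents needed to approach it. In the two-node network, the mean delay and the battery each need exponent at least 2, and one of them, at the designer's choice, needs exponent 3. With more data nodes, the backlog quantiles and the battery follow the Kontsevich–Zorich spectrum.

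Channels outside (A1)–(A3), rates outside $\mathcal R$, and the region of mean delays for $m\ge2$ are not treated here.
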